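# FLUCTUATION BOUNDS FOR THE SEQUENTIAL DISCREPANCY PRINCIPLE IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without source conditions, regularized solutions of ill-posed problems may converge arbitrarily slowly. We ask instead how often they can move by a given amount $\varepsilon$ when the noise level is repeatedly halved. For Tikhonov regularization with a norm-power penalty in a uniformly convex space, and with the sequential discrepancy principle, we bound this number uniformly over all solutions in the unit ball and all admissible noise. The bound covers linear operators and, with a factor depending on the cone constant, operators obeying a tangential cone condition. For linear problems with convex constraints in an infinite-dimensional space, the worst-case number of jumps is the reciprocal of the modulus of convexity, up to constants in value and argument. On this class we also compare with all deterministic methods that fit the data to within a multiple of the noise level. None has a uniform bound for $\varepsilon<1/2$ unless the space is superreflexive. If one has a bound $\mathcal O(\varepsilon^{-s})$, $s\ge2$, then the sequential discrepancy principle with an equivalent norm matches it up to a power of $\log(1/\varepsilon)$.

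## 1. Introduction

The subject of this paper is the *fluctuation* of Tikhonov-regularized solutions whose parameter is chosen by the *sequential discrepancy principle (SDP)*. We consider a possibly non-linear equation

$$F(x)=y^\dagger \tag{1.1}$$

between Banach spaces $X$ and $Y$, with a solution $x^\dagger$ and with data satisfying $\|y^\delta-y^\dagger\|\le\delta$. Approximate solutions are obtained by minimizing

$$J_{\alpha,y^\delta}(x)=\|F(x)-y^\delta\|^p+\alpha\mathcal R(x),\qquad 1\le p<\infty. \tag{1.2}$$

The SDP takes $\alpha$ from a geometric grid, at the place where the residual crosses the level $\tau\delta$.

Anzengruber, Hofmann and Mathé [1] proved that, under an exact penalization veto and a compatibility condition on the data, this rule has the regularization property

$$\alpha(\delta,y^\delta)\to0\qquad\text{and}\qquad \frac{\delta^p}{\alpha(\delta,y^\delta)}\to0\qquad\text{as }\delta\to0. \tag{1.3}$$

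Convergence of subsequences follows. Rates are available under variational inequalities [8]. Such inequalities exist in great generality [5], but they depend on $x^\dagger$. This is unavoidable, since already for linear ill-posed problems no rate holds uniformly on the unit ball [4, Section 3.2].

We show that a different quantity can be bounded uniformly. Suppose that the measurement is repeated, each time with at most half the previous noise level, and let $x_0,x_1,\dots$ be the reconstructions. Call $k$ an *$\varepsilon$-jump* if $\|x_{k+1}-x_k\|\ge\varepsilon$. *How many $\varepsilon$-jumps can the SDP make, and can another method make fewer?*

For $\mathcal R=\|\cdot\|^r$ with $r\ge1$, linear $F$ and $x^\dagger\neq0$, our main result reads

$$\sum_k\mu_X\!\left(\frac{\|x_{k+1}-x_k\|}{K\|x^\dagger\|}\right)\le1. \tag{1.4}$$

Here $\mu_X$ is the modulus of convexity of $X$, and $K$ depends only on $p$, $\tau$ and the ratio of the grid. With a larger right-hand side, (1.4) holds under a tangential cone condition. For injective, weak-to-norm continuous operators on closed convex subsets of reflexive spaces, it holds with right-hand side $2$ along a sequence of noise levels common to all solutions in a given ball. Property (1.3) alone implies no such bound.

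We complement this by lower bounds for linear problems with convex constraints in infinite-dimensional spaces. They show that $\mu_X$ in (1.4) cannot be improved, apart from constants. After renorming, the SDP also reproduces, up to logarithms, every bound $\mathcal O(\varepsilon^{-s})$, $s\geq2$, achieved by a deterministic method that fits the data.

Fluctuation bounds are an established substitute for rates in ergodic theory, see Jones, Ostrovskii and Rosenblatt [11] and Avigad and Rute [2]. For exact data and convex problems in Hilbert space, it is classical that the squared increments of the Tikhonov path are bounded by the increments of its squared norm. See [12] for a quantitative use of this idea and [21, Lemma 2.2] for a recent version. We know of no corresponding result for noisy data and an a posteriori parameter choice. In that situation the norms $\|x_k\|$ need not be monotone, and for non-linear $F$ the residual may leap far beyond $\tau\delta$ in one grid step.

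Our comparison with other methods is related to the chasing of nested convex sets [3]. It follows the pattern by which Srebro, Sridharan and Tewari [22] proved the near-optimality of mirror descent, and it uses a theorem of Rakhlin, Sridharan and Tewari [20].

Section 2 contains the assumptions and the geometric tools. The upper bound, Theorem 1, is proved in Section 3. Section 4 treats its sharpness and the comparison with other methods. Section 5 supplies the remaining proofs.

## 2. Assumptions and auxiliary results

Propositions 1–4 of this section are proved in Section 5. All spaces are real, and $B_X$ denotes the closed unit ball of $X$. We fix $p\ge1$, $\tau>1$ and $0<q<1$, and put

$$
\begin{gathered}
u=\frac{\tau-1}{2},\qquad \kappa=q\Big(1-\Big(\frac{\tau+1}{2\tau}\Big)^p\Big),\qquad \ell=\Big\lceil\log_2\frac{\tau+1}{u}\Big\rceil,\\
C_0=\frac2\kappa\Big(\frac{2\tau}{u}\Big)^p,\qquad K=2(C_0+\ell)+1 .
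\end{gathered}
\tag{2.1}
$$

**Assumption 1** (basic assumptions)**.** *The set $\mathcal D\subseteq X$ is convex, $F:\mathcal D\to Y$ is a mapping, and $x^\dagger\in\mathcal D$ solves (1.1). The penalty is $\mathcal R=P^r$, where $P:\mathcal D\to[0,\infty)$ and $r\ge1$.*

**Remark 1.** The choice $r=1$ admits every non-negative penalty on $\mathcal D$, convex or not. Our main interest is in $P=\|\cdot\|$. The continuity and compactness hypotheses of [1] guarantee that regularized solutions exist, but they play no part in our upper bounds.

Non-linearity will be measured by how well the midpoint of two approximate solutions solves the equation.

**Assumption 2** (midpoint condition)**.** *The function $\omega:(0,\infty)\to(0,\infty]$ satisfies $\omega(t)\ge t$, and for all $t>0$ and $x,z\in\mathcal D$ with $P(x),P(z)\le KP(x^\dagger)$ we have*

$$\max\{\|F(x)-y^\dagger\|,\|F(z)-y^\dagger\|\}\le t\quad\Longrightarrow\quad\Big\|F\Big(\frac{x+z}2\Big)-y^\dagger\Big\|\le\omega(t).$$

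The next two propositions provide useful functions $\omega$.

**Proposition 1.** *Suppose that, for a seminorm $[\,\cdot\,]$ on $X$ and constants $0<c_1\le c_2$,*

$$c_1[x-x^\dagger]\le\|F(x)-y^\dagger\|\le c_2[x-x^\dagger]\qquad\text{for all }x\in\mathcal D. \tag{2.2}$$

*Then Assumption 2 holds with $\omega(t)=\gamma t$, where $\gamma=c_2/c_1$. For linear $F$ we may take $\gamma=1$. We may take $\gamma=(1+\eta)/(1-\eta)$ if, for a linear operator $A$ and some $0\le\eta<1$,*

$$\|F(x)-y^\dagger-A(x-x^\dagger)\|\le\eta\|F(x)-y^\dagger\|\qquad\text{for all }x\in\mathcal D. \tag{2.3}$$

Inequality (2.3) is the tangential cone condition [7], required at $x^\dagger$ only. Conditions of the form (2.2) are common in Hilbert scales [9].

**Proposition 2.** *Let $X$ be reflexive, $\mathcal D$ closed and $P=\|\cdot\|$. Let $F$ be injective and sequentially weak-to-norm continuous. For every $\varrho>0$ there is a function $\omega$ with $\omega(t)\to0$ as $t\to0$ such that Assumption 2 holds for all $x^\dagger\in\mathcal D\cap\varrho B_X$.*

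We turn to the geometry of $X$. Its modulus of convexity is

$$\mu_X(\varepsilon)=\inf\Big\{1-\Big\|\frac{x+z}2\Big\|\;\Big|\;x,z\in B_X,\ \|x-z\|\ge\varepsilon\Big\},\qquad0\le\varepsilon\le2.$$

The space is uniformly convex if $\mu_X(\varepsilon)>0$ for all $\varepsilon>0$. It is *$s$-convex* if $\mu_X(\varepsilon)\ge c_X\varepsilon^s$ for some $c_X>0$.

For $\beta>0$, the *sequential fat-shattering dimension* $\operatorname{fat}_X(\beta)$ is the supremum of the integers $d\ge0$ with the following property. There are $v_i\in B_X$, indexed by $i\in\{\pm1\}^d$, and $f_\sigma\in B_{X^*}$, $c_\sigma\in\mathbb R$, indexed by the sign strings $\sigma$ of length less than $d$, such that

$$\xi\,\big(f_\sigma(v_i)-c_\sigma\big)\ge\beta/2\qquad\text{whenever $i$ begins with $(\sigma,\xi)$, $\xi=\pm1$.} \tag{2.4}$$

Let $\xi_1,\xi_2,\dots$ be independent uniform random signs. A sequence $(f_t)$ is *predictable* if each $f_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. We set

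$$\rho_n=\frac1n\sup\mathbb E\Big\|\sum_{t=1}^n\xi_tf_t\Big\|,$$

the supremum being over predictable sequences in $B_{X^*}$. The following results are known.

**Facts 1.**

(a) *The function $\mu_X(\varepsilon)/\varepsilon$ is non-decreasing* [14, Section 1.e]. *If $\dim X\ge2$, then $\mu_X(\varepsilon)\le\varepsilon^2/4$* [16].

(b) *If $X$ is not superreflexive, then for all $0<\beta<1$ and $n\in\mathbb N$ there are $v_1,\dots,v_n\in B_X$ and $f_1,\dots,f_n\in B_{X^*}$ with $f_l(v_i)=\beta$ for $l\le i$ and $f_l(v_i)=0$ for $l>i$* [10, 18].

(c) *Every superreflexive space has an equivalent norm that is $s$-convex for some $s<\infty$* [17].

(d) *For $n\in\mathbb N$ and $0<a\le1$ we have* ([20, Theorem 3 and Corollary 1], see also [19])

$$\rho_n\le4a+\frac{12}{\sqrt n}\int_a^1\sqrt{\operatorname{fat}_X(\beta)\log(2en/\beta)}\,d\beta .$$

For the lower bounds we need inverse problems whose data reveal prescribed information at prescribed noise levels.

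**Proposition 3.** *Let $X$ be infinite-dimensional and $(v_i)_{i\in I}$ a finite family in $B_X$. Let $\Pi_0,\dots,\Pi_n$ be partitions of $I$, each refining its predecessor, and let $\zeta>0$, $\tau'\ge1$. Then there are points $\tilde v_i\in B_X$ with $\|\tilde v_i-v_i\|\le\zeta$, a bounded linear operator $A$ from $X$ into a Euclidean space, and levels $\delta_0,\dots,\delta_n>0$ with $\delta_{k+1}\le\delta_k/2$, such that the following holds with $\mathcal D=\operatorname{conv}\{\tilde v_i\mid i\in I\}$. For all $k$ and $i\in S\in\Pi_k$:*

(i) *$\|A\tilde v_j-A\tilde v_i\|\le\delta_k$ for every $j\in S$;*

(ii) *every $x\in\mathcal D$ with $\|Ax-A\tilde v_i\|\le\tau'\delta_k$ lies within distance $2\zeta$ of $\operatorname{conv}\{v_j\mid j\in S\}$.*

The last auxiliary result combines Fact 1(d) with renorming techniques of Pisier [17] and Lancien [13].

**Proposition 4.** *Let $s\ge2$ and $\operatorname{fat}_X(\beta)=\mathcal O(\beta^{-s})$ as $\beta\to0$. Then $X$ has an equivalent norm whose modulus of convexity is at least*

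$$c\,\varepsilon^s\big(\log(4/\varepsilon)\big)^{-2-3s/2},\qquad 0<\varepsilon\le2,$$

*for some $c>0$.*

## 3. The parameter choice and the main result

Fix $\bar\alpha>0$ and let $\Delta_q=\{q^j\bar\alpha\mid j\in\mathbb Z\}$. We write $\mathcal M_{\alpha,y}$ for the set of minimizers of $J_{\alpha,y}$ on $\mathcal D$.

**Definition 1** (SDP solution, cf. [1])**.** Let $x\in\mathcal D$ satisfy $\|F(x)-y^\delta\|\le\tau\delta$. We call $x$ an *SDP solution* with parameter $\alpha\in\Delta_q$ if $x\in\mathcal M_{\alpha,y^\delta}$ and

$$\|F(z)-y^\delta\|>\tau\delta\qquad\text{for some }z\in\mathcal M_{\alpha/q,y^\delta}.$$

We call $x$ an SDP solution with parameter $\alpha=\infty$ if it minimizes $\mathcal R$ on $\mathcal D$.

Because $\alpha=\infty$ is admitted, no compatibility condition on the data is needed. Under [1, Assumption 1], SDP solutions exist by Fact 1(f) and the proof of Lemma 2 in that paper. For our lower bounds the following case suffices.

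**Lemma 1.** *Let Assumption 1 hold with compact $\mathcal D$ and continuous $F$ and $P$. Then SDP solutions exist whenever $\delta>0$ and $\|y^\delta-y^\dagger\|\le\delta$. If $y^\delta=F(v)$ for some $v\in\mathcal D$, each of them satisfies $P(x)\le P(v)$.*

*Proof.* Choose a minimizer for each $\alpha\in\Delta_q$. Comparison with $x^\dagger$ shows that its residual is at most $\tau\delta$ for small $\alpha$. If some residual exceeds $\tau\delta$, two neighbouring grid points have the required properties. Otherwise, any cluster point as $\alpha\to\infty$ is an SDP solution with parameter $\infty$. The last claim is clear for $\alpha=\infty$ and follows from $J_{\alpha,y^\delta}(x)\le\alpha\mathcal R(v)$ for finite $\alpha$. □

**Definition 2** (data sequence)**.** A *data sequence* for $x^\dagger$ is a finite sequence $(\delta_k,y_k)_{k=0}^n$ with

$$\delta_k>0,\qquad \delta_{k+1}\le\delta_k/2,\qquad\|y_k-y^\dagger\|\le\delta_k.$$

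Some decay of the levels is necessary, because otherwise two data sets could alternate indefinitely. Our bounds do not depend on $n$, so they extend to infinite sequences. We abbreviate

$$t_k=(\tau+1)\delta_k,\qquad\Lambda=P(x^\dagger)-\inf_{\mathcal D}P.$$

**Theorem 1.** *Let Assumption 1 hold, and let $x_0,\dots,x_n$ be any SDP solutions for a data sequence.*

(a) *We have $P(x_k)\le KP(x^\dagger)$ for all $k$, and*

$$\sum_{k<n}|P(x_{k+1})-P(x_k)|\le K\Lambda .$$

(b) *Let also Assumption 2 hold, and let $m\ge0$ be an integer with $\omega(t_{k+m})\le t_k$ for $0\le k\le n-m$. Then*

$$\sum_{k<n}\Big(\max\{P(x_k),P(x_{k+1})\}-P\Big(\frac{x_k+x_{k+1}}2\Big)\Big)_+\le(K+m)\Lambda. \tag{3.1}$$

(c) *If, in the situation of (b), $P=\|\cdot\|$ and $x^\dagger\ne0$, then*

$$\sum_{k<n}\mu_X\!\left(\frac{\|x_{k+1}-x_k\|}{K\|x^\dagger\|}\right)\le1+m. \tag{3.2}$$

The proof compares $P(x_k)$ with the value function of the residual method (cf. [6]),

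$$V(t)=\inf\{P(x)\mid x\in\mathcal D,\ \|F(x)-y^\dagger\|\le t\},\qquad0<t\le\infty.$$

This function is non-increasing and takes values between $\inf_{\mathcal D}P$ and $P(x^\dagger)$. Hence, if $0<a_k\le a_k'\le\infty$ and $a'_{k+m}\le a_k$ for all admissible $k$, then

$$\sum_k\big(V(a_k)-V(a'_k)\big)\le m\Lambda. \tag{3.3}$$

Indeed, for $m=0$ all terms vanish. For $m\ge1$, the intervals $(a_k,a_k')$ with $k$ in one residue class modulo $m$ are disjoint.

The essential step is that $(P(x_k))$ differs from a monotone sequence by a summable error.

**Proposition 5.** *In the situation of Theorem 1(a), the numbers $e_k=P(x_k)-V(t_k)$ are non-negative and satisfy $\sum_ke_k\le(C_0+\ell)\Lambda$.*

*Proof.* Non-negativity follows from $\|F(x_k)-y^\dagger\|\le t_k$. Put $w_k=V(u\delta_k)$. Every $x$ admissible in the definition of $w_k$ has $\|F(x)-y_k\|\le\frac{\tau+1}2\delta_k$. Therefore

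$$\inf_{\mathcal D}J_{\alpha,y_k}\le\Big(\frac{\tau+1}2\,\delta_k\Big)^p+\alpha w_k^r\qquad\text{for all }\alpha>0. \tag{3.4}$$

Let $\alpha_k$ be the parameter of $x_k$, and suppose first that it is finite. Choose $z_k\in\mathcal M_{\alpha_k/q,y_k}$ with $b_k:=\|F(z_k)-y_k\|>\tau\delta_k$. We use the minimality of $z_k$ as in [1, (3.3)], but retain the actual size of $b_k$. Since $\|F(z_k)-y^\dagger\|\le2b_k$, we have $P(z_k)\ge V(2b_k)$, and (3.4) gives

$$b_k^p+\frac{\alpha_k}qV(2b_k)^r\le\Big(\frac{\tau+1}{2\tau}\,b_k\Big)^p+\frac{\alpha_k}qw_k^r.$$

Consequently,

$$\kappa\,\frac{b_k^p}{\alpha_k}\le w_k^r-V(2b_k)^r\le rw_k^{r-1}\big(w_k-V(2b_k)\big).$$

We rewrite this as

$$\frac{(\tau\delta_k)^p}{\alpha_k}\le rw_k^{r-1}h_k,\qquad h_k:=\frac1\kappa\Big(\frac{\tau\delta_k}{b_k}\Big)^p\big(w_k-V(2b_k)\big). \tag{3.5}$$

Now (3.4) with $\alpha=\alpha_k$ yields

$$P(x_k)^r\le w_k^r+\frac{(\tau\delta_k)^p}{\alpha_k}\le w_k^r+rw_k^{r-1}h_k\le(w_k+h_k)^r.$$

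Thus $P(x_k)\le w_k+h_k$. If $\alpha_k=\infty$, the same holds with $h_k:=0$.

To sum the $h_k$, let $a_{jk}=2^ju\delta_k$ for $j\ge0$. For finite $\alpha_k$, telescoping gives

$$w_k-V(2b_k)\le\sum_{j:\ a_{jk}<2b_k}\big(V(a_{jk})-V(2a_{jk})\big).$$

Each $j$ in this sum satisfies $\tau\delta_k/b_k\le2^{-j}\cdot2\tau/u$. As $p\ge1$, we obtain for all $k$

$$h_k\le\frac1\kappa\Big(\frac{2\tau}u\Big)^p\sum_{j\ge0}2^{-j}\big(V(a_{jk})-V(2a_{jk})\big).$$

For fixed $j$ we have $2a_{j,k+1}\le a_{jk}$, so (3.3) applies with $m=1$. It follows that $\sum_kh_k\le C_0\Lambda$.

Finally, $e_k\le h_k+V(u\delta_k)-V(t_k)$ and $t_{k+\ell}\le u\delta_k$. Another application of (3.3), with $m=\ell$, completes the proof. □

*Proof of Theorem 1.* By Proposition 5,

$$P(x_k)\le P(x^\dagger)+(C_0+\ell)\Lambda\le KP(x^\dagger).$$

The non-negative numbers

$$E_k=e_k+e_{k+1}+V(t_{k+1})-V(t_k)$$

dominate $|P(x_{k+1})-P(x_k)|$, and their sum is at most $K\Lambda$. This proves (a).

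Assumption 2 now applies to $x_k$ and $x_{k+1}$ with $t=t_k$. Hence $P$ is at least $V(\omega(t_k))$ at their midpoint. Moreover,

$$\max\{P(x_k),P(x_{k+1})\}\le V(t_k)+E_k.$$

The $k$-th term in (3.1) is therefore at most $E_k+V(t_k)-V(\omega(t_k))$, and (3.3) gives (b).

For (c), put $L=K\|x^\dagger\|$, $M=\max\{\|x_k\|,\|x_{k+1}\|\}\le L$ and $d=\|x_{k+1}-x_k\|$. If $d>0$, Fact 1(a) yields

$$M-\Big\|\frac{x_k+x_{k+1}}2\Big\|\ge M\mu_X(d/M)\ge L\mu_X(d/L).$$

By (3.1), the sum in (3.2) is at most $(K+m)\Lambda/L\le1+m$. □

**Corollary 1.** *Let Assumption 1 hold with $P=\|\cdot\|$, and let $X$ be $s$-convex. SDP solutions satisfy*

$$\sum_k\|x_{k+1}-x_k\|^s\le\frac{(1+m)K^s}{c_X}\,\|x^\dagger\|^s \tag{3.6}$$

*in each of the following cases:*

(i) *under the hypotheses of Proposition 1, for every data sequence, with $m=\lceil\log_2\gamma\rceil$;*

(ii) *under the hypotheses of Proposition 2, with $m=1$, along one infinite sequence of noise levels that serves all $x^\dagger\in\mathcal D\cap\varrho B_X$ and all admissible data.*

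*Proof.* In case (i) we have $\gamma t_{k+m}\le t_k$. In case (ii) choose the levels recursively with $\delta_{k+1}\le\delta_k/2$ and $\omega(t_{k+1})\le t_k$. Then apply (3.2). If $x^\dagger=0$, all $x_k$ vanish by Theorem 1(a). □

**Remark 2.** Case (i) also controls the propagation of noise. Let $S_k$ be the set of all SDP solutions for all admissible data of level $2^{-k}$, and suppose these sets are non-empty. We can choose $x_{k+1}\in S_{k+1}$ at distance at least $\frac13\operatorname{diam}S_{k+1}$ from $x_k$. Thus

$$\sum_{k\ge1}(\operatorname{diam}S_k)^s\le C\|x^\dagger\|^s,\qquad C=(1+m)(3K)^s/c_X.$$

At no fewer than half of the levels $2^{-1},\dots,2^{-n}$, the noise can therefore alter the reconstruction by at most $(2C/n)^{1/s}\|x^\dagger\|$.

**Remark 3.** Taking $r=1$ and $P=\mathcal R$ in (3.5) gives

$$\sum_k(\tau\delta_k)^p/\alpha_k\le C_0\big(\mathcal R(x^\dagger)-\inf_{\mathcal D}\mathcal R\big).$$

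So the quotient in (1.3) is summable along data sequences. The exact penalization veto is not needed for this.

Two examples delimit Theorem 1. The first shows that (1.3) alone gives no fluctuation bound. The second shows that (3.2) fails without control of the non-linearity, even on the real line.

**Example 1.** Let $X=Y=\mathcal D=\ell^2$ with unit vectors $\phi_k$, and let $p=r=2$, $P=\|\cdot\|$, $x^\dagger=0$. Take $\delta_k=2^{-k}$ and any positive null sequence $(a_k)$ with $\delta_k/a_k\to0$. The parameters $\alpha_k=\delta_k^2/a_k^2$ satisfy (1.3). For the diagonal operator $F\phi_k=\sqrt{\alpha_k}\,\phi_k$ and the data $y_k=\delta_k\phi_k$, the minimizers are $x_k=a_k\phi_k/2$. Hence $\|x_{k+1}-x_k\|\ge a_k/2$, which may tend to zero arbitrarily slowly.

**Example 2.** Let $X=\mathbb R$, $\mathcal D=[-1,1]$, $P=|\cdot|$ and $Y=\mathbb R^2$. Given $n\ge1$, fix $0<\theta<1/(2n(1+3\tau))$, and put

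$$v_j=(-1)^j\Big(\frac12+\frac j{2n}\Big),\qquad g(x)=\min_{0\le j\le n}\big(|x-v_j|+\theta^{j+1}\big),\qquad F(x)=\big(g(x),\theta^{n+1}x\big).$$

The map $F$ is injective and Lipschitz. Since $0\le g(v_j)\le\theta^{j+1}$, the choices $\delta_k=3\theta^{k+1}$ and $y_k=F(v_k)$ form a data sequence for $x^\dagger=v_n$.

Any SDP solution satisfies $g(x_k)\le(1+3\tau)\theta^{k+1}<\theta^k/(2n)$. Therefore $|x_k-v_j|<1/(2n)$ for some $j\ge k$. By Lemma 1 we have $|x_k|\le|v_k|$, which forces $j=k$. All $n$ steps are thus $\frac12$-jumps.

## 4. Impact of the geometry on the number of jumps

A *linear problem* consists of a closed convex set $\mathcal D\subseteq X$ and the restriction $F$ to $\mathcal D$ of a bounded linear operator $A$ from $X$ into some Banach space. Fix $r\ge1$ and let $\mathcal R=\|\cdot\|^r$. We denote by $N_X(\varepsilon)$ the supremum of the number of $\varepsilon$-jumps over all linear problems, all $x^\dagger\in\mathcal D\cap B_X$, all data sequences and all associated SDP solutions. We use the convention $1/0=\infty$.

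**Theorem 2.** *If $X$ is infinite-dimensional, then*

$$\frac1{50\,\mu_X(8\varepsilon)}\le N_X(\varepsilon)\le\frac1{\mu_X(\varepsilon/K)},\qquad0<\varepsilon\le10^{-3}. \tag{4.1}$$

*In particular, $N_X(\varepsilon)$ is finite for all $\varepsilon>0$ if and only if $X$ is uniformly convex. An inequality $\sum_k\|x_{k+1}-x_k\|^s\le C\|x^\dagger\|^s$ holds for all linear problems, with one constant $C$, if and only if $X$ is $s$-convex.*

*Proof.* The upper bound is Theorem 1 with $m=0$. For the lower bound, let $n$ be an integer with

$$n\ge1/\varepsilon\qquad\text{and}\qquad\eta:=\frac1{48n}>\mu_X(8\varepsilon). \tag{4.2}$$

We construct a problem with $n$ jumps.

Choose $a,b\in B_X$ with $D:=\|a-b\|\ge8\varepsilon$ and $\|(a+b)/2\|>1-\eta$. A norming functional $f\in B_{X^*}$ of $a+b$ satisfies $f(a),f(b)>1-2\eta$. For $0\le j\le n$ let $c_j=a$ if $j$ is even and $c_j=b$ if $j$ is odd, and put

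$$\lambda_j=\frac12+\frac j{2n},\qquad v_j=\lambda_jc_j.$$

Then $\lambda_j-2\eta\le f(v_j)\le\|v_j\|\le\lambda_j$.

Apply Proposition 3 with $\zeta=\eta/3$, $\tau'=\tau$ and

$$\Pi_k=\big\{\{0\},\dots,\{k-1\},\{k,\dots,n\}\big\}.$$

By (i), the elements $y_k=A\tilde v_k$ form a data sequence for $x^\dagger=\tilde v_n$. Lemma 1 provides SDP solutions with $\|x_k\|\le\lambda_k+\zeta$. By (ii), $x_k$ lies within $2\zeta$ of a convex combination $\hat x=\sum_{j\ge k}\beta_jv_j$. From $f(\hat x)\le\|\hat x\|\le\lambda_k+\eta$ we obtain

$$\frac{1-\beta_k}{2n}\le\sum_{j\ge k}\beta_j(\lambda_j-\lambda_k)\le3\eta,$$

and hence $1-\beta_k\le1/8$. Writing $v_j-v_k=(\lambda_j-\lambda_k)c_j+\lambda_k(c_j-c_k)$, we conclude that

$$\|x_k-v_k\|\le2\zeta+3\eta+D/8\le4\eta+D/8.$$

The same identity gives $\|v_{k+1}-v_k\|\ge D/2-1/(2n)$. Therefore

$$\|x_{k+1}-x_k\|\ge\frac D4-\frac1{2n}-8\eta\ge2\varepsilon-\frac1n\ge\varepsilon,$$

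and $N_X(\varepsilon)\ge n$.

Put $\mu=\mu_X(8\varepsilon)$. If $\mu=0$, all large $n$ satisfy (4.2). Otherwise take $n=\lceil1/(50\mu)\rceil$. Fact 1(a) gives $\mu\le16\varepsilon^2<1/1200$. Thus $n\ge1/(800\varepsilon^2)\ge1/\varepsilon$ and $n<1/(50\mu)+1<1/(48\mu)$, which proves (4.1). The two equivalences follow from (4.1), Corollary 1 and monotonicity in $\varepsilon$. □

We now admit competitors that know the problem and remember all earlier data.

**Definition 3.** A *consistent method* $T$ is a deterministic rule with the following property, for some fixed $\tau'\ge1$. To every linear problem with compact $\mathcal D$, and every data sequence $(\delta_j,y_j)_{j=0}^k$ for some element of $\mathcal D$, it assigns $x_k\in\mathcal D$ with $\|Ax_k-y_k\|\le\tau'\delta_k$.

Applying $T$ to the initial segments of a data sequence produces $x_0,\dots,x_n$. We write $N^T(\varepsilon)$ for the supremum of the number of $\varepsilon$-jumps over these problems and all data sequences for elements $x^\dagger\in\mathcal D\cap B_X$.

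**Theorem 3.** *Let $X$ be infinite-dimensional and let $T$ be a consistent method.*

(a) *If $N^T(\varepsilon_0)<\infty$ for one $\varepsilon_0\in(0,1/2)$, then $X$ is superreflexive. In that case some equivalent renorming $\tilde X$ of $X$ satisfies $N_{\tilde X}(\varepsilon)=\mathcal O(\varepsilon^{-s})$ for some $s<\infty$.*

(b) *If $N^T(\varepsilon)=\mathcal O(\varepsilon^{-s})$ as $\varepsilon\to0$, with $s\ge2$, then some equivalent renorming $\tilde X$ of $X$ satisfies*

$$N_{\tilde X}(\varepsilon)=\mathcal O\Big(\varepsilon^{-s}\big(\log(1/\varepsilon)\big)^{2+3s/2}\Big).$$

The proof rests on an adversary argument modelled on Littlestone's mistake trees [15].

**Proposition 6.** *If $X$ is infinite-dimensional, every consistent method satisfies $N^T(\varepsilon)\ge\operatorname{fat}_X(\beta)$ for $\beta>2\varepsilon$.*

*Proof.* Take a configuration (2.4) of depth $d$. For a sign string $\sigma$, let $Q_\sigma$ be the convex hull of those $v_i$ whose index begins with $\sigma$. The functional $f_\sigma$ shows that $Q_{(\sigma,1)}$ and $Q_{(\sigma,-1)}$ are at distance at least $\beta$. Apply Proposition 3 with $2\zeta=\beta/2-\varepsilon$, where $\Pi_k$ groups the indices by their first $k$ signs.

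We construct strings $\sigma_k$ of length $k$, starting from the empty string. At stage $k$, present $y_k=A\tilde v_i$ for any $i$ beginning with $\sigma_k$. By (i), the data presented so far form a data sequence for $\tilde v_i$. By (ii), the answer $x_k$ lies within $2\zeta$ of $Q_{\sigma_k}$.

If $k<d$, choose an extension $\sigma_{k+1}=(\sigma_k,\pm1)$ with $\operatorname{dist}(x_k,Q_{\sigma_{k+1}})\ge\beta/2$. The next answer then satisfies $\|x_{k+1}-x_k\|\ge\beta/2-2\zeta=\varepsilon$. We end with a data sequence for $x^\dagger=\tilde v_{\sigma_d}\in B_X$ on which $T$ makes $d$ jumps. □

*Proof of Theorem 3.* (a) Suppose that $X$ is not superreflexive, and fix $2\varepsilon_0<\beta<1$. Take vectors and functionals from Fact 1(b) with $n=2^d$, and identify $\{1,\dots,2^d\}$ with $\{\pm1\}^d$ in lexicographic order. Let $f_\sigma=f_l$, where $l$ is the first string beginning with $(\sigma,1)$, and let $c_\sigma=\beta/2$. Then (2.4) holds. Since $d$ is arbitrary, Proposition 6 gives $N^T(\varepsilon_0)=\infty$, a contradiction. The second claim follows from Fact 1(c) and Theorem 2.

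(b) Proposition 6 gives $\operatorname{fat}_X(\beta)\le N^T(\beta/3)=\mathcal O(\beta^{-s})$. Apply Proposition 4, and then Theorem 2 in the renormed space. □

**Remark 4.** By part (a), no consistent method has a uniform bound for $\varepsilon<1/2$ in $\ell^1$, $L^1(0,1)$ or $BV(0,1)$.

In $\ell^s$ and $L^s(0,1)$, $1<s<\infty$, neither renorming nor a logarithm is needed. These spaces are $s_*$-convex with $s_*=\max\{2,s\}$, see [14]. They contain $2$-isomorphic copies of $\mathbb R^d$ with the $\ell^{s_*}$-norm for every $d$, by Dvoretzky's theorem if $s<2$. Normalized sign vectors and Hahn–Banach extensions of the coordinate functionals give $\operatorname{fat}_X(d^{-1/s_*})\ge d$. By Proposition 6, the order $\varepsilon^{-s_*}$ attained by the SDP is best possible among consistent methods.

The preceding lower bounds vary the problem. In Hilbert space, the order $\varepsilon^{-2}$ is optimal for each single ill-posed operator, without constraints and among all convergent methods.

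**Proposition 7.** *Let $X$ be a Hilbert space, and let $A:X\to Y$ be bounded, linear and injective with non-closed range. Let $G:(0,\infty)\times Y\to X$ satisfy $G(\delta,Ax)\to x$ as $\delta\to0$ for every $x\in X$. For each positive integer $n<\varepsilon^{-2}$ there are $x^\dagger\in B_X$ and a data sequence along which $G(\delta_k,y_k)$ makes $n$ $\varepsilon$-jumps.*

*Proof.* The operator $A$ is not bounded below on any closed subspace of finite codimension, since its range would otherwise be closed. Put $\zeta=(n^{-1/2}-\varepsilon)/2$ and $v_0=0$.

Given $v_k$, set $y_k=Av_k$. Choose $\delta_k$ so that $\|G(\delta_k,y_k)-v_k\|\le\zeta$, and $\delta_k\le\delta_{k-1}/2$ if $k\ge1$. If $k<n$, choose a unit vector $\phi_{k+1}$ orthogonal to $\phi_1,\dots,\phi_k$ with $\|A\phi_{k+1}\|\le\delta_k/2$, and let $v_{k+1}=v_k+n^{-1/2}\phi_{k+1}$.

Then $x^\dagger=v_n$ has norm one, and $\|y_k-Ax^\dagger\|\le\sum_{j\ge k}\delta_j/2\le\delta_k$. Consecutive reconstructions differ by at least $n^{-1/2}-2\zeta=\varepsilon$. □

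## 5. Proofs of the auxiliary propositions 1–4

*Proof of Proposition 1.* If $F(x)$ and $F(z)$ lie within $t$ of $y^\dagger$, then $[x-x^\dagger]$ and $[z-x^\dagger]$ are at most $t/c_1$. The same bound holds for the midpoint, whose image therefore lies within $c_2t/c_1$ of $y^\dagger$. Under (2.3), the triangle inequality gives (2.2) with $[x]=\|Ax\|$, $c_1=1/(1+\eta)$ and $c_2=1/(1-\eta)$. The linear case is $\eta=0$. □

*Proof of Proposition 2.* We may assume that $\mathcal D\cap\varrho B_X\neq\emptyset$. The set $\mathcal D_0=\mathcal D\cap K\varrho B_X$ is convex and weakly sequentially compact. Define

$$\omega(t)=t+\sup\Big\{\Big\|F\Big(\frac{x+z}2\Big)-F(x)\Big\|\;\Big|\;x,z\in\mathcal D_0,\ \|F(x)-F(z)\|\le2t\Big\}.$$

Assumption 2 then holds for all $x^\dagger\in\mathcal D\cap\varrho B_X$ by the triangle inequality.

Let $x_j,z_j\in\mathcal D_0$ satisfy $\|F(x_j)-F(z_j)\|\to0$. Every subsequence has a further subsequence along which $x_j\rightharpoonup x$ and $z_j\rightharpoonup z$. Continuity gives $F(x)=F(z)$, and injectivity gives $x=z$. The midpoints then converge weakly to $x$ as well, so $F(\frac{x_j+z_j}2)-F(x_j)\to0$. This proves $\omega(t)\to0$ as $t\to0$. □

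*Proof of Proposition 3.* Finite-dimensional subspaces of $X$ are nowhere dense. We can therefore choose linearly independent points $\tilde v_i\in B_X$ within $\zeta$ of the $v_i$. Let $g_i\in X^*$ be biorthogonal functionals, and put $g_S=\sum_{i\in S}g_i$. With $\theta=\min\{1/2,\zeta/(4\tau')\}$ define

$$Ax=\big(\theta^lg_S(x)\big)_{0\le l\le n,\ S\in\Pi_l},\qquad\delta_k=2\theta^{k+1}.$$

Let $i,j\in S\in\Pi_k$. The coordinates of $A\tilde v_i$ and $A\tilde v_j$ with $l\le k$ agree. For each $l>k$, at most two coordinates differ, each by $\theta^l$. Hence

$$\|A\tilde v_i-A\tilde v_j\|^2\le2\sum_{l>k}\theta^{2l}\le\delta_k^2,$$

which is (i).

For $x$ as in (ii), the coordinate $(k,S)$ gives $\theta^k|1-g_S(x)|\le2\tau'\theta^{k+1}$. So the barycentric coordinates of $x$ outside $S$ have total mass at most $2\tau'\theta$. Transferring this mass to $\tilde v_i$ moves $x$ by at most $4\tau'\theta\le\zeta$. Replacing each $\tilde v_j$ by $v_j$ moves it by at most another $\zeta$. □

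*Proof of Proposition 4.* Since $\operatorname{fat}_X$ is non-increasing, we have $\operatorname{fat}_X(\beta)\le C\beta^{-s}$ on $(0,1]$. Use Fact 1(d) with $a=n^{-1/s}$, together with $\int_a^1\beta^{-s/2}d\beta\le a^{1-s/2}\log(1/a)$. This gives $\rho_n\le C'n^{-1/s}(\log n)^{3/2}$ for $n\ge2$. Hence there are positive integers $n_j$ with

$$\rho_{n_j}\le2^{-j-1},\qquad n_j\le C''\,2^{js}j^{3s/2},\qquad j\ge1. \tag{5.1}$$

*Step 1: sums with few non-zero terms.* Let $(f_t)$ be a finite predictable sequence in $B_{X^*}$, and let $\nu$ be its random number of non-zero terms. We claim that, for every $n\geq1$,

$$\mathbb E\Big\|\sum_t\xi_tf_t\Big\|\le\rho_n\,(n+\mathbb E\nu). \tag{5.2}$$

For $g\in X^*$, let $W_l(g)$ be the supremum of $\mathbb E\|g+\sum_{t\le l}\xi_tf_t'\|$ over predictable sequences $(f'_t)$ in $B_{X^*}$. Then $\|g\|\le W_l(g)$, $W_n(0)=n\rho_n$, and

$$\tfrac12\big(W_{l-1}(g+f)+W_{l-1}(g-f)\big)\le W_l(g)\qquad\text{for }f\in B_{X^*}.$$

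Suppose first that $\nu\le n$ always, and let $\nu_t$ count the non-zero terms up to time $t$. Then $W_{n-\nu_t}(\sum_{i\le t}\xi_if_i)$ is a supermartingale, so the left side of (5.2) is at most $n\rho_n$.

In general, divide the non-zero terms into consecutive blocks of $n$ terms, the last possibly shorter. Whether a given block starts at time $t$ is determined by $\xi_1,\dots,\xi_{t-1}$. Conditionally on these signs, its sum has expected norm at most $n\rho_n$ by the first case. There are at most $1+\nu/n$ blocks, and (5.2) follows.

*Step 2: counting large increments.* For $x\in B_X$, consider finite predictable sequences $(d_t)$ in $X$ such that $M=x+\sum_t\xi_td_t$ lies in $B_X$ for all choices of signs. Let $H_j(x)$ be the supremum of $\mathbb E\nu$ over these sequences, where $\nu=\#\{t\mid\|d_t\|\ge2^{-j}\}$.

Take for $f_t$ a norming functional of $d_t$ if $\|d_t\|\ge2^{-j}$, and $f_t=0$ otherwise. Mixed terms have mean zero, so (5.1) and (5.2) give

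$$2^{-j}\,\mathbb E\nu\le\mathbb E\sum_tf_t(d_t)=\mathbb E\Big\langle\sum_t\xi_tf_t,\,M\Big\rangle\le2^{-j-1}(n_j+\mathbb E\nu).$$

Thus $0\le H_j\le n_j$. Starting at $(x+z)/2$ with $d_1=(x-z)/2$, and continuing almost optimally from $x$ or $z$, we find

$$H_j\Big(\frac{x+z}2\Big)\ge\frac{H_j(x)+H_j(z)}2+\mathbf 1_{\{\|x-z\|\ge2^{1-j}\}},\qquad x,z\in B_X. \tag{5.3}$$

As $H_j$ is even, this implies $H_j(x)\le H_j(0)$.

*Step 3: the norm.* Put $\eta_j=1/(8j^2n_j)$ and

$$\Psi(x)=\|x\|+\sum_{j\ge1}\eta_j\big(H_j(0)-H_j(x)\big),\qquad x\in B_X.$$

Then $\|x\|\le\Psi(x)\le\|x\|+1/4$. The function $\Psi$ is even, bounded and midpoint convex, hence convex and continuous on the open unit ball. The set $U=\{\Psi\le1/2\}$ is therefore closed, convex and symmetric, with $\frac14B_X\subseteq U\subseteq\frac12B_X$. It is the unit ball of a norm $|\cdot|$ satisfying $2\|x\|\le|x|\le4\|x\|$.

Let $x,z\in U$ with $|x-z|\ge\varepsilon$, and put $w=(x+z)/2$ and $j=\lceil\log_2(8/\varepsilon)\rceil$. Then $\|x-z\|\ge2^{1-j}$, and (5.3) gives $\Psi(w)\le1/2-\eta_j$. In particular, $\|2w\|<1$ and $\Psi(2w)\le5/4$. By convexity,

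$$\Psi\big((1+\eta_j/2)w\big)\le\Psi(w)+\tfrac58\eta_j\le\tfrac12.$$

Hence $|w|\le(1+\eta_j/2)^{-1}\le1-\eta_j/4$. In view of (5.1), this is the asserted bound on the modulus of convexity. □

## Conclusion

Without any source condition, and with noise levels that are at least halved at each step, the penalty values of SDP solutions have bounded variation. For norm-power penalties and under the midpoint condition of Theorem 1(b), the modulus of convexity also limits the movement of the solutions themselves. For convexly constrained linear problems in infinite-dimensional spaces this limit is sharp up to constants.

Two questions remain open. We do not know whether the logarithmic factor in Theorem 3(b) is needed. We also do not know the exact worst-case number of jumps for unconstrained linear problems in a general Banach space, since the lower bound in Theorem 2 uses the constraint set.

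## References

[1] Anzengruber S W, Hofmann B and Mathé P 2014 Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces *Applicable Analysis* 93(7) 1382–1400

[2] Avigad J and Rute J 2015 Oscillation and the mean ergodic theorem for uniformly convex Banach spaces *Ergodic Theory Dynam. Systems* 35(4) 1009–1027

[3] Bubeck S, Klartag B, Lee Y T, Li Y and Sellke M 2018 Chasing nested convex bodies nearly optimally *arXiv:1811.00999*

[4] Engl H W, Hanke M and Neubauer A 1996 *Regularization of Inverse Problems* (Dordrecht: Kluwer)

[5] Flemming J 2017 There always is a variational source condition for nonlinear problems in Banach spaces *arXiv:1709.05809*

[6] Grasmair M, Haltmeier M and Scherzer O 2011 The residual method for regularizing ill-posed problems *Appl. Math. Comput.* 218(6) 2693–2710

[7] Hanke M, Neubauer A and Scherzer O 1995 A convergence analysis of the Landweber iteration for nonlinear ill-posed problems *Numer. Math.* 72(1) 21–37

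[8] Hofmann B and Mathé P 2012 Parameter choice in Banach space regularization under variational inequalities *Inverse Problems* 28(10) 104006

[9] Hofmann B and Mathé P 2018 Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales *Inverse Problems* 34(1) 015007

[10] James R C 1972 Some self-dual properties of normed linear spaces *Ann. of Math. Studies* 69 159–175

[11] Jones R L, Ostrovskii I V and Rosenblatt J M 1996 Square functions in ergodic theory *Ergodic Theory Dynam. Systems* 16(2) 267–305

[12] Kohlenbach U 2011 On quantitative versions of theorems due to F. E. Browder and R. Wittmann *Adv. Math.* 226(3) 2764–2795

[13] Lancien G 1995 On uniformly convex and uniformly Kadec–Klee renormings *Serdica Math. J.* 21(1) 1–18

[14] Lindenstrauss J and Tzafriri L 1979 *Classical Banach Spaces II* (Berlin: Springer)

[15] Littlestone N 1988 Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm *Machine Learning* 2(4) 285–318

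[16] Nordlander G 1960 The modulus of convexity in normed linear spaces *Ark. Mat.* 4 15–17

[17] Pisier G 1975 Martingales with values in uniformly convex spaces *Israel J. Math.* 20 326–350

[18] Pisier G 2016 *Martingales in Banach Spaces* (Cambridge: Cambridge University Press)

[19] Rakhlin A, Sridharan K and Tewari A 2015 Online learning via sequential complexities *J. Mach. Learn. Res.* 16 155–186

[20] Rakhlin A, Sridharan K and Tewari A 2015 Sequential complexities and uniform martingale laws of large numbers *Probab. Theory Related Fields* 161 111–153

[21] Shehu Y 2026 Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent *arXiv:2611.40145*

[22] Srebro N, Sridharan K and Tewari A 2011 On the universality of online mirror descent *arXiv:1107.4080*
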